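# Convex Along Half-Spaces Functions and Abstract Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, for every $k\ge1$, the functions $f:\mathbb R^n\to\mathbb R_{+\infty}:=\mathbb R\cup\{+\infty\}$ that are $\mathcal H_k$-convex or $\mathcal L_k$-subdifferentiable at a point, and likewise for the qualified notions $\mathcal H_k^0$ and $\mathcal L_k^0$. Nothing is assumed about $f$. The criterion is a Jensen inequality with a calmness term along a half-space or a subspace (Theorem 3.1). It turns the necessary condition of Crespi, Ginchev, Rocca and Rubinov, which concerns the qualified notion with $k=n$, into an equivalence for all $k$, and it answers their question on the description of $\mathcal H_k$-convex functions. For $k\le n+1$ a second criterion reduces the problem to $n-k+1$ minimizations along lines, controlled by local calmness at single points (Theorem 4.2). For Lipschitz functions, and for the $\mathcal H_k$-convexity of continuous coercive functions, the calmness term can be dropped (Theorem 5.2). Applications concern sums, compact radiant sets and eigenvalues.

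*Keywords:* Abstract convexity, min-type functions, $\mathcal H_k$-convexity, calmness, convex-along-lines functions, Jensen inequality

*Mathematics Subject Classification:* 49J52, 49N15, 52A30

## 1. Introduction

Abstract convex analysis, as developed in Pallaschke, Rolewicz [6], Singer [11] and Rubinov [9], studies upper envelopes of elementary functions. A basic example is the set $\mathcal H_k$ of minima of $k$ linear functions on $\mathbb R^n$, shifted by a constant. The two ends of this scale are understood. The proper $\mathcal H_1$-convex functions are the proper lower semicontinuous (lsc) convex functions. A function finite at zero is $\mathcal H_{n+1}$-convex exactly when it is lsc and convex-along-rays (CAR) [9, Theorem 5.16]. Envelopes of the larger set of Lipschitz concave functions are described by Gorokhovik, Tykoun [4].

For $2\le k\le n$, Crespi, Ginchev, Rocca and Rubinov [2] state the characterization of $\mathcal H_k$-convex functions as an open problem. They introduce a qualified notion, $\mathcal L_n^0$-subdifferentiability, and prove the following [2, Theorem 5.6]. An $\mathcal L_n^0$-subdifferentiable function which is finite at zero, and $\mathcal H_n$-convex wherever it is infinite, is convex-along-lines (CAL) and globally calm on its domain. They ask for a converse and obtain one for positively homogeneous (PH) functions under calmness assumptions.

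The present paper gives necessary and sufficient conditions for every $k$, with or without the qualification. The main result of Section 3 reads: *A function $f:\mathbb R^n\to\mathbb R_{+\infty}$ is $\mathcal L_k$-subdifferentiable at $x\in\operatorname{dom}f$ if and only if there are a subspace $E$ of codimension at most $k-1$ and a constant $C$ such that, with $P=E+\{tx\mid t\ge0\}$,*
$$f(x)\le\sum_i\lambda_if(y_i)+C\Big(\Big\|\sum_i\lambda_iy_i-x\Big\|+\sum_i\lambda_i\operatorname{dist}(y_i,P)\Big)$$
*for all convex combinations of points $y_i\in\mathbb R^n$.* For $\mathcal H_k$-convexity one requires such an inequality with each $r<f(x)$ on the left. For the qualified notions one requires $x\in E$. Global calmness is the case of a single point $y_1$, and convexity along the line through $x$ comes from points on that line. Thus the two conclusions of [2, Theorem 5.6] are consequences of one inequality, and this inequality is also sufficient.

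Section 2 fixes the notation. Section 4 gives a second characterization, again for arbitrary $f$, in which the constant $C$ is replaced by local calmness at single points. Section 5 treats Lipschitz and coercive functions, for which no calmness condition is needed. It also shows that for $2\le k\le n$ the class cannot be described by conditions each involving finitely many points. Section 6 returns to the question of [2]: the literal converse of their theorem fails for continuous functions when $n\ge2$, and holds for locally Lipschitz ones. Section 7 contains applications.

Several ingredients are borrowed. The simplex construction of Lemma 2.1 extends to half-spaces the one used for a line in [2, proof of Theorem 6.1]. The lower affine approximations of Section 4 come from [9], and the iteration there resembles Nesterov's lexicographic differentiation [5]. The separation argument of Section 3 is the classical sandwich theorem.

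The sequel [3] to [2] again concentrates on $k=n$. Its full text was not available to us. Statements below which concern only the qualified notions with $k=n$, in particular those of Section 6, may overlap with it, and we claim no priority for them. We know of no earlier characterization of the unqualified classes for $2\le k\le n$.

## 2. Preliminaries

### 2.1. Abstract convexity with respect to min-type functions

Put $R_x=\{tx\mid t\ge0\}$. A function $f:\mathbb R^n\to\mathbb R_{+\infty}$ is CAR if it is convex on every ray $R_x$, and CAL if it is convex on every line through zero. It is PH if $f(0)=0$ and $f(ty)=tf(y)$ for $t>0$. It is *locally calm* at $x\in\operatorname{dom}f$ if for some $M$ we have $f(y)\ge f(x)-M\|y-x\|$ near $x$ (see [8]). It is *globally calm* at $x$ if such an inequality holds for all $y$. "Lipschitz" means Lipschitz on all of $\mathbb R^n$.

The set $\mathcal L_k$ consists of the functions $\ell=\min_{1\le i\le k}\langle l_i,\cdot\rangle$, and $\mathcal H_k$ of the functions $h=c+\ell$ with $c\in\mathbb R$. We write $h\in\mathcal H_k(x)$ if the vectors can be chosen with $\langle l_1,x\rangle=\dots=\langle l_k,x\rangle$. The function $f$ is *$\mathcal H_k$-convex at $x$* if
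$$f(x)=\sup\{h(x)\mid h\in\mathcal H_k,\ h\le f\},$$
and *$\mathcal L_k$-subdifferentiable at $x$* if moreover the supremum is attained. Replacing $\mathcal H_k$ by $\mathcal H_k(x)$ gives the *qualified* notions of $\mathcal H_k^0$-convexity and $\mathcal L_k^0$-subdifferentiability. When no point is named, convexity is required on $\mathbb R^n$ and subdifferentiability on $\operatorname{dom}f$.

### 2.2. Min-type functions and distance functions

Let $\mathcal E_k$ be the set of linear subspaces of codimension at most $k-1$. For a subspace $E$ put
$$P(E,x)=E+R_x .$$
This cone equals $E$ if $x\in E$. Otherwise it is a closed half-space of $E+\mathbb Rx$, bounded by $E$. In both cases $x$ lies in its relative interior. The distance to a set $P$ is denoted by $d_P$.

Given $h=c+\ell\in\mathcal H_k$, we call $E=\{y\mid\langle l_1,y\rangle=\dots=\langle l_k,y\rangle\}$ its *edge*. Clearly $E\in\mathcal E_k$, and
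$$\ell(y+te)=\ell(y)+t\ell(e)\qquad(y\in\mathbb R^n,\ e\in E,\ t\in\mathbb R).\tag{1}$$
For $h\in\mathcal H_k(x)$ we always use a representation whose edge contains $x$.

**Lemma 2.1.** *Let $x\in\mathbb R^n$ and $k\ge1$.*

a) *Let $h\in\mathcal H_k$ have edge $E$, and put $P=P(E,x)$. There are an affine function $a$ and $C\ge0$ such that $h=a$ on $P$ and $h\ge a-Cd_P$.*

b) *Let $E\in\mathcal E_k$, $P=P(E,x)$, $C\ge0$, and let $a$ be affine. There is $h\in\mathcal H_k$ with $h\le a-Cd_P$ and $h(x)=a(x)$. If $x\in E$, then $h$ can be taken in $\mathcal H_k(x)$.*

**Proof.** a) Choose $j$ with $\ell(x)=\langle l_j,x\rangle$ and put $a=c+\langle l_j,\cdot\rangle$. By (1), the Lipschitz function $h-a$ vanishes on $P$. Take for $C$ its Lipschitz constant.

b) The polar cone of $P$ is $Q=\{w\in E^\perp\mid\langle w,x\rangle\le0\}$. Hence $d_P$ is the support function of $B=\{w\in Q\mid\|w\|\le1\}$.

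There is a simplex $S$ with $B\subset S\subset Q$. This is clear if $Q=E^\perp$. Otherwise $Q$ is a half-space of $E^\perp$. Then take a full-dimensional simplex in $Q$ with one facet in the boundary of $Q$ and with zero in the relative interior of that facet, and dilate it.

The simplex has $\dim E^\perp+1\le k$ vertices $w_i$. The function $q=\max_i\langle w_i,\cdot\rangle$ satisfies $q\ge d_P$ and $q(x)\le0$, so $q(x)=0$. Put $h=a-Cq$. If $x\in E$, then $\langle w_i,x\rangle=0$ for all $i$, whence $h\in\mathcal H_k(x)$. □

**Lemma 2.2.** *Let $K$ be compact, $P$ nonempty and closed, and $G:K\to\mathbb R_{+\infty}$ lsc. If $G>\gamma$ on $K\cap P$, where $\gamma\in\mathbb R$, then $G+Cd_P>\gamma$ on $K$ for all large $C$.*

**Proof.** The sets $\{G+Cd_P>\gamma\}$ are open in $K$, increase with $C$, and cover $K$. □

## 3. $\mathcal L_k$-subdifferentiability and $\mathcal H_k$-convexity: necessary and sufficient conditions

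For $P=P(E,x)$, $C\ge0$ and $r\in\mathbb R$ consider the condition
$$r\le\sum_{i=1}^m\lambda_if(y_i)+C\Big(\Big\|\sum_{i=1}^m\lambda_iy_i-x\Big\|+\sum_{i=1}^m\lambda_id_P(y_i)\Big),\tag{2}$$
required for all $m\ge1$, all $y_i\in\mathbb R^n$ and all $\lambda_i>0$ with $\sum\lambda_i=1$.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$, $x\in\mathbb R^n$ and $k\ge1$.*

a) *If $x\in\operatorname{dom}f$, then $f$ is $\mathcal L_k$-subdifferentiable at $x$ if and only if (2) holds with $r=f(x)$ for some $E\in\mathcal E_k$ and $C\ge0$.*

b) *The function $f$ is $\mathcal H_k$-convex at $x$ if and only if for each real $r<f(x)$ condition (2) holds for some $E\in\mathcal E_k$ and $C\ge0$.*

c) *With the additional requirement $x\in E$, the same conditions characterize $\mathcal L_k^0$-subdifferentiability and $\mathcal H_k^0$-convexity at $x$.*

**Proof.** Fix $r\in\mathbb R$. All assertions follow if we show that (2) holds for some $E\in\mathcal E_k$ and $C$ exactly when some $h\in\mathcal H_k$ satisfies $h\le f$ and $h(x)\ge r$, with $x\in E$ corresponding to $h\in\mathcal H_k(x)$.

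$1^0$. Let such an $h$ be given. Take $E$, $a$, $C$ from Lemma 2.1 a), and increase $C$ so that $C\ge\|\nabla a\|$. Then $f+Cd_P\ge a$. With $\bar y=\sum\lambda_iy_i$ we get
$$\sum\lambda_i\big(f(y_i)+Cd_P(y_i)\big)\ge a(\bar y)\ge r-C\|\bar y-x\|,$$
which is (2).

$2^0$. Let (2) hold. If $f\equiv+\infty$, take $h\equiv r$. Otherwise (2) says that the nonempty convex hull of the epigraph of $f+Cd_P$ does not meet the open convex set
$$\{(y,t)\mid t<r-C\|y-x\|\}.$$
The latter set projects onto $\mathbb R^n$, so a separating hyperplane is the graph of an affine function $a$. Therefore
$$r-C\|\cdot-x\|\le a\le f+Cd_P .$$
Lemma 2.1 b) gives $h\in\mathcal H_k$ with $h\le a-Cd_P\le f$ and $h(x)=a(x)\ge r$. If $x\in E$, then $h\in\mathcal H_k(x)$. □

**Remark 3.2.** Lemma 2.1 and Theorem 3.1 hold with the same proofs in any real normed space. One uses continuous linear functionals and closed subspaces, and reads $E^\perp$ as the annihilator of $E$, which is finite dimensional.

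## 4. Calmness and reduction along lines

Condition (2) contains a constant which must serve for all points at once. We now obtain a criterion which uses only infima along lines, lower limits and calmness at single points.

Denote by $\operatorname{cl}\psi$ the greatest lsc minorant of $\psi$, and by
$$g^\downarrow(v,y)=\liminf_{\tau\to0^+,\ y'\to y}\frac{g(v+\tau y')-g(v)}{\tau}$$
the lower Dini–Hadamard derivative.

Let $g:\mathbb R^n\to\mathbb R_{+\infty}$ be lsc and PH. A pair $(u,s)$, with $u\ne0$ and $s\in\mathbb R$, is called *admissible for $g$* if for each $\sigma\in\{-1,1\}$ one of the following holds:

- $g(\sigma u)>\sigma s$;
- $g(\sigma u)=\sigma s$ and $g$ is locally calm at $\sigma u$.

Let $I$ be the set of signs for which the second case occurs. Define
$$\psi(y)=\inf_{t\in\mathbb R}\big(g(y+tu)-st\big),\qquad T_{u,s}g(y)=\min\Big\{\psi(y),\ \min_{\sigma\in I}g^\downarrow(\sigma u,y)\Big\},$$
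where a minimum over the empty set is $+\infty$. We say that a function $\varphi$ *has slope $s$ along $u$* if $\varphi(y+tu)=\varphi(y)+st$ for all $y$ and $t$.

**Lemma 4.1.** *Let $g:\mathbb R^n\to\mathbb R_{+\infty}$ be lsc and PH.*

a) *If $(u,s)$ is admissible, then $T_{u,s}g=\operatorname{cl}\psi$. This is a lsc PH function with values in $\mathbb R_{+\infty}$. It does not exceed $g$ and has slope $s$ along $u$. If $g$ has slope $s'$ along $u'$, so does $T_{u,s}g$.*

b) *If $\ell\in\mathcal L_k$ has slope $s$ along $u\neq0$ and $\ell\le g$, then $(u,s)$ is admissible and $\ell\le T_{u,s}g$.*

**Proof.** a) For $\sigma\in I$ and $\tau>0$, homogeneity gives
$$\frac{g(\sigma u+\tau y')-g(\sigma u)}{\tau}=g\Big(y'+\frac\sigma\tau u\Big)-s\frac\sigma\tau\ge\psi(y').$$
Hence $T_{u,s}g\ge\operatorname{cl}\psi$.

Conversely, let $\gamma>\operatorname{cl}\psi(y)$ be real. There are $y_j\to y$ and $t_j\in\mathbb R$ with $g(y_j+t_ju)-st_j<\gamma$. If $(t_j)$ has a bounded subsequence, lower semicontinuity yields $\psi(y)\le\gamma$. Otherwise we may assume $t_j=\sigma/\tau_j$ with $\sigma$ fixed and $\tau_j\to0^+$. Then
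$$g(\sigma u+\tau_jy_j)-\sigma s<\gamma\tau_j .$$
In the limit $g(\sigma u)\le\sigma s$, so $\sigma\in I$, and the same inequality gives $g^\downarrow(\sigma u,y)\le\gamma$. Thus $T_{u,s}g=\operatorname{cl}\psi$.

The slope identities and homogeneity for positive factors hold for $\psi$ and pass to its closure. Also $\psi\le g$. Admissibility gives $\psi(0)=0$, and calmness gives $g^\downarrow(\sigma u,0)\ge0$ for $\sigma\in I$. Hence $T_{u,s}g(0)=0$. Homogeneity and lower semicontinuity at zero now exclude the value $-\infty$.

b) We have $g(\sigma u)\ge\ell(\sigma u)=\sigma s$. In case of equality the Lipschitz minorant $\ell$ touches $g$ at $\sigma u$, so $g$ is calm there. Finally, $\ell\le\psi$ and $\ell$ is continuous, so $\ell\le\operatorname{cl}\psi$. □

Now let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be arbitrary. For real $c\le f(0)$ put, following [9],
$$b^c(0)=0,\qquad b^c(y)=\inf_{t>0}\frac{f(ty)-c}{t}\quad(y\ne0).$$
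Suppose that $b^c$ is bounded below on the unit sphere, that is, calm at zero. Then $g_0=\operatorname{cl}b^c$ is a lsc PH function with values in $\mathbb R_{+\infty}$, and $c+g_0\le f$.

A *reduction of $f$ of length $\nu$* is a function $F=c+g_\nu$, where $c$ is as above and
$$g_i=T_{u_i,s_i}g_{i-1}\qquad(i=1,\dots,\nu).$$
Here the vectors $u_1,\dots,u_\nu$ are linearly independent and each $(u_i,s_i)$ is admissible for $g_{i-1}$. By Lemma 4.1, $F\le f$.

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$, $x\in\mathbb R^n$, $1\le k\le n+1$ and $\nu=n-k+1$.*

a) *The function $f$ is $\mathcal H_k$-convex at $x$ if and only if $f(x)=\sup F(x)$, the supremum being taken over the reductions of length $\nu$.*

b) *If $x\in\operatorname{dom}f$, then $f$ is $\mathcal L_k$-subdifferentiable at $x$ if and only if some reduction $F$ of length $\nu$ satisfies $F(x)=f(x)$ and is locally calm at $x$.*

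c) *For $k\le n$ the qualified notions are characterized in the same way by the reductions with $x\in\operatorname{span}\{u_1,\dots,u_\nu\}$.*

**Proof.** $1^0$. Let $h=c+\ell\in\mathcal H_k$ and $h\le f$. Then $c\le f(0)$ and $\ell\le b^c$. Hence $b^c$ is calm at zero and $\ell\le g_0$.

Choose independent vectors $u_1,\dots,u_\nu$ in the edge of $h$. In case c) choose them so that their span contains $x$. Put $s_i=\ell(u_i)$. By (1) and repeated use of Lemma 4.1 b), these pairs define a reduction with $h\le F\le f$. If $h(x)=f(x)$, then $F(x)=f(x)$ and $F$ is calm at $x$. This proves all the necessity assertions.

$2^0$. Let $F=c+g_\nu$ be a reduction. Put $E=\operatorname{span}\{u_i\}\in\mathcal E_k$ and $P=P(E,x)$, and let $\Sigma$ be the unit sphere of $E^\perp$. Take a linear function $p$ with $p(u_i)=s_i$ for all $i$. By Lemma 4.1 a), $G=g_\nu-p$ is lsc, PH and invariant under translations by $E$. So is $d_P$. Consequently, if
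$$G+Cd_P\ge0\quad\text{on }\Sigma,\tag{3}$$
then $f\ge c+p-Cd_P$ everywhere. Lemma 2.1 b) then gives $h\in\mathcal H_k$ with $h\le f$ and $h(x)=c+p(x)$.

Let $x\in E$. Then $\Sigma\cap P=\emptyset$, and (3) follows from Lemma 2.2. Since $G(x)=G(0)=0$, we obtain $h\in\mathcal H_k(x)$ with $h(x)=F(x)$.

Let $x\notin E$. Then $\Sigma\cap P$ is a single point $z$, and $x\in\alpha z+E$ with $\alpha>0$. The value $p(x)$ can be prescribed freely. Given a real $r<F(x)$, take $p(x)=r-c$. Then $G(z)=G(x)/\alpha>0$, Lemma 2.2 gives (3), and $h(x)=r$.

Suppose finally that $x\notin E$ and that $F$ is finite and locally calm at $x$. Take $p(x)=F(x)-c$. Then $G(z)=0$, and $G$ is locally calm at $z$ by homogeneity and invariance. For $w\in\Sigma$ with $\langle w,z\rangle\ge0$ we have $\|w-z\|\le\sqrt2\,d_P(w)$. Hence, for large $C$, inequality (3) holds on an open neighbourhood of $z$ in $\Sigma$. Lemma 2.2 gives it on the remaining compact set. Thus $h(x)=F(x)$.

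These three cases prove the sufficiency assertions. □

For $k=n$ there is a single step. If $f$ is lsc and PH, then $b^c=f$ for all $c\le0$, and the result takes the following form.

**Corollary 4.3.** *A lsc PH function $f:\mathbb R^n\to\mathbb R_{+\infty}$ is $\mathcal H_n$-convex if and only if $f=\sup T_{u,s}f$, the supremum being taken over all pairs admissible for $f$.*

## 5. Convex-along-half-spaces functions

We say that $f$ is *convex along a convex set $P$ at $x\in P$* if $f(x)\le\sum\lambda_if(y_i)$ whenever $x=\sum\lambda_iy_i$ is a convex combination of points of $P$.

Suppose that $f$ is finite and $x$ is in the relative interior of $P$. Then this property is equivalent to the existence of an affine function $a$ with
$$a\le f\ \text{ on }P,\qquad a(x)=f(x).\tag{4}$$
Indeed, the convex hull of $f|_P$ has the finite value $f(x)$ at a relative interior point of its domain. It is therefore proper and subdifferentiable there [7, Theorems 7.2 and 23.4]. The converse is clear.

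We call $f$ *convex-along-half-spaces of order $k$* ($\mathrm{CAH}_k$) at $x$ if it is convex along $P(E,x)$ at $x$ for some $E\in\mathcal E_k$. If $E$ can be chosen to contain $x$, we write $\mathrm{CAH}_k^0$. When no point is named, the property is required everywhere. For continuous functions, $\mathrm{CAH}_1$, $\mathrm{CAH}_n^0$ and $\mathrm{CAH}_{n+1}$ mean convex, CAL and CAR, respectively.

**Proposition 5.1.** *Let continuous functions $f_j:\mathbb R^n\to\mathbb R$ converge locally uniformly to $f$. If each $f_j$ is $\mathcal H_k$-convex ($\mathcal H_k^0$-convex) at $x$, then $f$ is $\mathrm{CAH}_k$ ($\mathrm{CAH}_k^0$) at $x$.*

**Proof.** Lemma 2.1 a) gives $E_j\in\mathcal E_k$ and affine functions $a_j$ with $a_j\le f_j$ on $P(E_j,x)$ and $a_j(x)\to f(x)$. Along a subsequence, the orthogonal projections $\pi_j$ onto $E_j$ converge to the projection onto some $E\in\mathcal E_k$. If all $E_j$ contain $x$, so does $E$.

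Let $x=\sum\lambda_iy_i$ be a convex combination of points of $P(E,x)$. We can write $y_i=e_i+t_ix$ with
$$e_i\in E,\qquad t_i\ge0,\qquad\sum\lambda_ie_i=0,\qquad\sum\lambda_it_i=1.$$
This is automatic if $x\notin E$. If $x\in E$, take $t_i=1$. The points $y_i^j=\pi_je_i+t_ix$ lie in $P(E_j,x)$, have barycentre $x$, and tend to $y_i$. It remains to pass to the limit in $a_j(x)\le\sum_i\lambda_if_j(y_i^j)$. □

We call $f$ *coercive* if $f\ge\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.

**Theorem 5.2.** *Let $k\ge1$.*

a) *For a Lipschitz function, $\mathcal H_k$-convexity, $\mathcal L_k$-subdifferentiability and the property $\mathrm{CAH}_k$ are equivalent at each point.*

b) *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be lsc and coercive, with $f(0)<+\infty$. Then $f$ is $\mathcal H_k$-convex if and only if for each $x$ and each real $r<f(x)$ there are $E\in\mathcal E_k$ and an affine function $a$ with $a\le f$ on $P(E,x)$ and $a(x)\ge r$. If $f$ is also finite and continuous, this holds if and only if $f$ is $\mathrm{CAH}_k$.*

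c) *A continuous function $f:\mathbb R^n\to\mathbb R$ is $\mathrm{CAH}_k$ if and only if it is a locally uniform limit of finite continuous $\mathcal H_k$-convex functions.*

*The same assertions hold for the qualified notions, with $x\in E$ in* b).

**Proof.** a) Subdifferentiability implies $\mathcal H_k$-convexity, which implies $\mathrm{CAH}_k$ by Proposition 5.1 with $f_j=f$. Assume $\mathrm{CAH}_k$ at $x$ and take $a$ as in (4). The Lipschitz function $f-a$ is nonnegative on $P$, so $f\ge a-Cd_P$. Apply Lemma 2.1 b).

b) Necessity follows from Lemma 2.1 a). Assume the stated condition. Since $R_x\subset P(E,x)$, the function $f$ is convex along $R_x$ at each $x\neq 0$, so it is CAR.

Fix $x$ and $r$, take the corresponding $E$ and $a$, and put $P=P(E,x)$. For $0<\varepsilon<1$ let
$$a_\varepsilon=(1-\varepsilon)a-\varepsilon(\alpha+\beta),\qquad g=f-a_\varepsilon .$$
For $y\in P$ we have
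$$g(y)\ge\varepsilon\big(f(y)+\alpha+\beta\big)\ge\varepsilon\alpha(1+\|y\|).$$
Choose $\rho>0$ with $\varepsilon\alpha(1+\rho)>g(0)$. By Lemma 2.2 there is $C$ such that $G=g+Cd_P$ is positive on the ball $\|y\|\le\rho$ and exceeds $g(0)=G(0)$ on its boundary. As $G$ is CAR, it exceeds $G(0)>0$ outside the ball as well.

Thus $f\ge a_\varepsilon-Cd_P$. Lemma 2.1 b) gives a minorant in $\mathcal H_k$ with value $a_\varepsilon(x)$ at $x$. Let $\varepsilon\to0$ and then $r\to f(x)$. The last assertion of b) follows from (4) and Proposition 5.1.

c) One implication is Proposition 5.1. Let $f$ be continuous and $\mathrm{CAH}_k$. Then $f$ is CAR, so for $\|y\|\ge1$
$$f(y)\ge f(0)+\|y\|\big(f(y/\|y\|)-f(0)\big).$$
Hence the functions $f+\|\cdot\|^2/j$ are coercive. They are continuous and $\mathrm{CAH}_k$, so they are $\mathcal H_k$-convex by b), and they converge to $f$.

Each argument preserves the requirement $x\in E$. □

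**Corollary 5.3.** *Let $f$ be Lipschitz and PH, and let $1\le k\le n$. Then $f$ is $\mathcal H_k$-convex at $x$ if and only if it is convex at $x$ along some affine subspace of dimension $n-k+1$ through $x$.*

**Proof.** Necessity follows from Theorem 5.2 a), because $x+E\subset P(E,x)$. Conversely, let $f$ be convex along $x+E$ at $x$. If $x\in E$, then $x+E=P(E,x)$. Otherwise the supporting function (4) on $x+E$ is the restriction of a linear function $p$. By homogeneity and continuity, $p\le f$ on $P(E,x)$. In both cases Theorem 5.2 a) applies. □

In particular, a Lipschitz PH function is $\mathcal H_n$-convex exactly when through each point there passes a line, not necessarily through zero, along which the function is convex at that point.

The next example shows that continuity alone does not allow us to discard the calmness term.

**Example 5.4.** For $n\ge2$ there is a continuous PH and CAL function with no minorant in $\mathcal H_n$.

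By the Baire category argument of Banach [1], there is a continuous function $\omega$ on $[0,\pi/2]$ whose difference quotients are unbounded at every point. Normalize it by $\omega(0)=0$ and extend it as an odd function. Put $f(0)=0$ and
$$f(y)=\|y\|\,\omega\big(\arcsin(y_1/\|y\|)\big).$$
This function is continuous and is linear on each line through zero.

Suppose that $c+\ell\le f$ with $\ell\in\mathcal L_n$. By homogeneity $\ell\le f$, and since $f$ is odd,
$$\ell(y)\le f(y)\le-\ell(-y).$$
The two Lipschitz bounds coincide at a unit vector $u$ of the edge. Restricting to a meridian through $u$, we find that $\omega$ has bounded difference quotients at some point. This is a contradiction.

Among continuous functions, $\mathcal H_1$-convexity and $\mathcal H_{n+1}$-convexity are described by three-point inequalities. No description of this kind exists in between.

**Proposition 5.5.** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be CAL, and let $S$ be finite. Then $f$ coincides on $S$ with a Lipschitz $\mathcal H_2$-convex function. Consequently, for $2\le k\le n$, the continuous $\mathcal H_k$-convex functions cannot be singled out among continuous functions by a family of conditions each involving the values at finitely many points.*

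**Proof.** For $x\in S$ take a line $L$ through $0$ and $x$, and an affine function $a$ satisfying (4) on $L$. Choose $w\perp L$ with $\langle w,y\rangle\ne0$ for all $y\in S\setminus L$. For large $C$ the function $h_x=a-C|\langle w,\cdot\rangle|\in\mathcal H_2$ satisfies $h_x\le f$ on $S$ and $h_x(x)=f(x)$. The required function is $\max_{x\in S}h_x$.

It follows that the function of Example 5.4 satisfies every finite-point condition which holds for all continuous $\mathcal H_k$-convex functions. Yet it is not $\mathcal H_k$-convex. □

## 6. The case $k=n$ and CAL functions

Shrinking $E$ only weakens (2). Thus Theorem 3.1 has the following special case.

**Corollary 6.1.** *A function $f:\mathbb R^n\to\mathbb R_{+\infty}$ is $\mathcal L_n^0$-subdifferentiable at $x\in\operatorname{dom}f\setminus\{0\}$ if and only if (2) holds with $P=\mathbb Rx$, $r=f(x)$ and some $C$.*

Let us see how [2, Theorem 5.6] follows. Assume its hypotheses. Taking $m=1$ in (2) and using $d_P(y)\le\|y-x\|$, we get global calmness at each $x\in\operatorname{dom}f$.

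Next, $\mathcal H_n$-convexity at the points where $f$ is infinite shows that $\operatorname{dom}f$ contains the segment from zero to any of its points, since functions in $\mathcal H_n$ are affine on rays. Hence $\operatorname{dom}f$ meets each line through zero in an interval. Corollary 6.1 gives Jensen's inequality on this line at every nonzero point of the interval. If zero is interior to the interval, the inequality at zero follows by a passage to the limit, because $f$ is calm and hence lsc there. So $f$ is CAL.

The two consequences together are strictly weaker than (2).

**Example 6.2.** Define $f:\mathbb R^2\to\mathbb R$ by $f(0)=0$ and
$$f(y)=\max\Big\{\sqrt[3]{y_1^2y_2},\ -\frac{y_1^2y_2^2}{\|y\|^4}\Big\}.$$
This function is continuous, CAL and globally calm at every point. It is not $\mathcal L_k$-subdifferentiable at $x=(1,0)$ for any $k$.

On each line through zero, $f$ is the maximum of a linear function and a nonpositive constant, so it is CAL. The bound $|f(y)|\le\|y\|$ gives continuity and calmness at zero. Off the axes $f$ is locally Lipschitz. At a nonzero point of an axis it is touched from below by the smooth second term. Thus $f$ is locally calm everywhere, and the bound $f\ge-\|\cdot\|$ makes the calmness global.

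Suppose that $c+\ell\le f$ with $\ell\in\mathcal L_k$ and with equality at $x$. Then $c+t\ell(x)\le0$ for $t\ge0$, with equality at $t=1$. Hence $c=\ell(x)=0$. For $y=(1,-\varepsilon)$, $\varepsilon>0$, and small $t>0$ we have $f(ty)=-t\varepsilon^{1/3}$. Therefore $\ell(1,-\varepsilon)\le-\varepsilon^{1/3}$, which is impossible for a Lipschitz function vanishing at $(1,0)$.

Composition with a coordinate projection gives such an example for every $n\ge2$.

**Theorem 6.3.** *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is $\mathcal L_n^0$-subdifferentiable if and only if it is CAL.*

**Proof.** Necessity was shown above. Let $f$ be CAL. Fix $x$, a line $L$ through $0$ and $x$, and an affine function $a$ satisfying (4) on $L$. Put $g=f-a$ and $\rho=\|x\|+1$. Let $M$ be a Lipschitz constant of $g$ on the ball of radius $\rho+1$ about zero. On this ball $g\ge-Md_L$.

Now let $\|w\|=1$ and $t>\rho+1$. Choose a unit vector $v\in L$ with $\langle v,w\rangle\ge0$, so that $\|w-v\|\le\sqrt2\,d_L(w)$. The convex function $g|_L$ attains its minimum $0$ at $x$. Hence $g((\rho+1)v)\ge g(\rho v)\ge0$. Convexity on $R_w$ gives
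$$\begin{aligned}g(tw)&\ge g((\rho+1)w)+(t-\rho-1)\big(g((\rho+1)w)-g(\rho w)\big)\\&\ge-M(2\rho+1)\,t\,\|w-v\|.\end{aligned}$$
Thus $f\ge a-\sqrt2M(2\rho+1)d_L$ everywhere. Apply Lemma 2.1 b) with $E=L$. □

## 7. Applications

A sum of a minimum of $k$ and a minimum of $k'$ linear functions is a minimum of $kk'$ linear functions. For envelopes a smaller number suffices.

**Proposition 7.1.** *If $f$ is $\mathcal H_k$-convex and $g$ is $\mathcal H_{k'}$-convex at $x$, then $f+g$ is $\mathcal H_{k+k'-1}$-convex at $x$. The same rule holds for subdifferentiability and for the qualified notions. For $\mathcal H_k$-convexity the number $k+k'-1$ cannot be lowered when $n\ge k+k'$.*

**Proof.** Take minorants of $f$ and $g$ in $\mathcal H_k$ and $\mathcal H_{k'}$, with edges $E$ and $E'$. Then $E\cap E'\in\mathcal E_{k+k'-1}$, and $P=P(E\cap E',x)$ is contained in both $P(E,x)$ and $P(E',x)$. Lemma 2.1 a) gives $f+g\ge a+a'-Cd_P$, where $a(x)$ and $a'(x)$ are the values of the two minorants at $x$. Lemma 2.1 b) yields the rules.

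For sharpness consider $\varphi(y)=\min_{i\le k}y_i+\min_{k<i\le k+k'}y_i$. If $\varphi$ is convex along a subspace $E$ at zero, then $\varphi(e)+\varphi(-e)\ge0$ on $E$. This forces the coordinates of $e$ to be equal within each of the two groups. So $E$ has codimension at least $k+k'-2$, and Theorem 5.2 a) applies. □

The separation of star-shaped sets by finitely many linear functions is studied in [9, 10], and is suggested in [2] as a field of application. Let $U$ be a nonempty compact radiant set, that is, $tU\subset U$ for $0\le t\le1$. Its gauge $\mu_U(y)=\inf\{t>0\mid y\in tU\}$ is lsc, PH and coercive, and $U=\{\mu_U\le1\}$.

**Proposition 7.2.** *For such a set $U$ and $1\le k\le n$ the following are equivalent:*

$1^0$) *$\mu_U$ is $\mathcal H_k^0$-convex;*

$2^0$) *$\mu_U$ is $\mathcal H_k$-convex;*

$3^0$) *each point outside $U$ lies on an affine subspace of dimension $n-k$ disjoint from $U$.*

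**Proof.** Clearly $1^0$ implies $2^0$. Assume $2^0$ and let $x\notin U$. Some minorant $h\in\mathcal H_k$ of $\mu_U$ has $h(x)>1$. It is constant on $\{y\mid\langle l_i,y-x\rangle=0,\ i\le k\}$. This set therefore misses $U$, which gives $3^0$.

Assume $3^0$. We verify the qualified condition of Theorem 5.2 b). For $r\le0$ take $a=0$. Let $0<r<\mu_U(x)$. There is a subspace $N$ of dimension $n-k$ such that $x/r+N$ misses $U$. Since $0\in U$, we have $x\notin N$. Hence $E=N+\mathbb Rx$ belongs to $\mathcal E_k$.

Take a linear function $a$ vanishing on $N$ with $a(x)=r$. If $y\in E$ and $a(y)>0$, then $y/a(y)\in x/r+N$, so $\mu_U(y)>a(y)$. Thus $a\le\mu_U$ on $E$. □

Finally, let $\Lambda_j(A)$ be the $j$-th largest eigenvalue of a real symmetric $N\times N$ matrix. The Courant–Fischer formula writes $\Lambda_j$ as a supremum of minima of linear functions, the minima being infinite for $j\ge2$. Our criterion gives the exact finite number which suffices.

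**Proposition 7.3.** *For $1\le j\le N$, the function $\Lambda_j$ is $\mathcal H_k$-convex on the space of real symmetric $N\times N$ matrices if and only if $k\ge j(j+1)/2$.*

**Proof.** The function $\Lambda_j$ is Lipschitz, so Theorem 5.2 a) applies. For a subspace $V\subset\mathbb R^N$ of dimension $j$, let $B_V$ be the compression of $B$ to $V$. Let $E_V$ consist of the matrices $B$ for which $B_V$ is a multiple of the identity. Its codimension is $j(j+1)/2-1$.

Given $A$, let $V$ be spanned by orthonormal eigenvectors $v_1,\dots,v_j$ for its $j$ largest eigenvalues, in decreasing order. For $Y\in E_V+R_A$ the Courant–Fischer formula gives
$$\Lambda_j(Y)\ge\Lambda_{\min}(Y_V)=\langle Yv_j,v_j\rangle,$$
with equality at $Y=A$. This is (4), and sufficiency follows.

For necessity, let $A$ be the orthogonal projection onto a $j$-dimensional subspace $V$. Given $B$, let $v\in V$ be a unit eigenvector of $B_V$ for its least eigenvalue. By the Courant–Fischer formula, $\Lambda_j(A+tB)$ does not exceed the largest eigenvalue of the compression of $A+tB$ to $\mathbb Rv+V^\perp$. At $t=0$ that eigenvalue is simple, with eigenvector $v$. Hence
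$$\Lambda_j(A+tB)\le1+t\Lambda_{\min}(B_V)+o(t)\qquad(t\to0^+).$$

Suppose that $\Lambda_j$ is convex along $P(E,A)$ at $A$, and let $B\in E$. Applying the estimate to $B$ and $-B$, we get
$$2\le\Lambda_j(A+tB)+\Lambda_j(A-tB)\le2+t\big(\Lambda_{\min}(B_V)-\Lambda_{\max}(B_V)\big)+o(t).$$
Therefore $B\in E_V$. Thus $E\subset E_V$, and $E\in\mathcal E_k$ requires $k\ge j(j+1)/2$. □

## References

[1] S. Banach: Über die Baire'sche Kategorie gewisser Funktionenmengen, Studia Math. 3 (1931) 174–179.

[2] G. P. Crespi, I. Ginchev, M. Rocca, A. Rubinov: Convex along lines functions and abstract convexity. Part I, J. Convex Analysis 14(1) (2007) 185–204.

[3] G. P. Crespi, I. Ginchev, M. Rocca, A. Rubinov: Convex along lines functions and abstract convexity. Part II, Working Paper 2, Università della Valle d'Aosta (2012).

[4] V. V. Gorokhovik, A. S. Tykoun: Abstract convexity of functions with respect to the set of Lipschitz (concave) functions, Trudy Inst. Mat. Mekh. UrO RAN 25(3) (2019) 73–85.

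[5] Yu. Nesterov: Lexicographic differentiation of nonsmooth functions, Math. Program. 104 (2005) 669–700.

[6] D. Pallaschke, S. Rolewicz: Foundations of Mathematical Optimization, Kluwer, Dordrecht (1997).

[7] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[8] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[9] A. M. Rubinov: Abstract Convexity and Global Optimization, Kluwer, Dordrecht (2000).

[10] A. P. Shveidel: Separability of star-shaped sets and its application to an optimization problem, Optimization 40(3) (1997) 207–227.

[11] I. Singer: Abstract Convex Analysis, Wiley-Interscience, New York (1997).
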